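\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An elementary proof of the large-connectivity\\
phase diagram of Gallager codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regular Gallager codes on a symmetric channel whose
log-likelihood ratio has a finite second moment. We give a short proof of
Montanari's phase diagram in the large-connectivity limit, with an error
in the free energy that is exponentially small in the connectivity. Above
capacity we also prove that the completely frozen glassy phase exists at
finite connectivity. This holds for every variable degree $l\ge3$ if the
log-likelihood ratio has a bounded density, and for all large degrees
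whenever the limiting diagram has such a phase. The only information used
about the code is a first-moment bound on its weights. We do not prove the
conjecture that the replica formula for the free energy is exact at fixed
connectivity.
\end{abstract}

\section{Introduction}

A Gallager code \cite{Gallager} is the set of solutions of a sparse random
system of parity checks. Following Sourlas \cite{Sourlas}, one can regard
its codewords as spin configurations and the channel output as a random
magnetic field. The main result of Montanari's paper \cite{Montanari} is
the phase diagram of this system. It contains a ferromagnet, a paramagnet,
and a glass whose entropy vanishes at positive temperature.

The derivation in Ref.~\cite{Montanari} has two parts. At large
connectivity, two saddle-point computations indicate that codewords become
pairwise independent. The code is then replaced by a list of independent
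words, which is treated like the random energy model \cite{Derrida}. At
finite connectivity a frozen solution of the replica equations is
exhibited, and its dominance is left unproved. The model with independent
words is now textbook material \cite{MM,Merhav}. For Gallager codes
themselves there are theorems on the decoding threshold \cite{Gallager,MB}
and, with growing degrees, on lossy compression \cite{MY}. The later
studies of their glassy phase that we know of \cite{FLMR,MS,Huang} use the
replica or cavity method.

Here we work directly with the code and use two observations. First, the
signs of the fields can be rebiased so that any given temperature lies on
the Nishimori line. As long as the rate stays above capacity, this hardly
changes the free energy. At the freezing temperature, the energy of the
transmitted word then gives the energy of the glass. Second, the cavity
field on a spin is independent of the external field on that spin. At low
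temperature this forces two replicas to coincide with positive
probability. We need no saddle point, no two-codeword probability and no
replica limit.

We obtain the whole limiting phase diagram, and several of the conclusions
of Ref.~\cite{Montanari} at finite connectivity. We fall short of its
strongest claim, that the replica solution is exact at each fixed
connectivity. Section~\ref{Discussion} lists what is missing.

Several ingredients are borrowed. The weight estimates are essentially
Gallager's, and the comparison with a binomial spectrum follows Shulman
and Feder \cite{SF}. The gauge identity is Nishimori's \cite{Nishimori}.
The equality of the thresholds at temperatures zero and one appears in
Refs.~\cite{MacKay,KSNS}. Rebiasing is a form of planting \cite{ACO}. Its
closest precedent here is due to Polyanskiy and Verd\'u \cite{PV}, who
show that Lipschitz functions of the output of a good code hardly depend
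on the code; the underlying inequality goes back to
Refs.~\cite{Marton,BG}. The argument for bounded densities is a
positive-temperature version of the isolation lemma \cite{MVV,BV}.

Section~\ref{Model} defines the model and states the result.
Section~\ref{Gauge} introduces the rebiased fields and treats the
ferromagnetic boundary. We compute the free energy in Sec.~\ref{Free} and
prove freezing in Sec.~\ref{Frozen}. The weight estimate is in
Appendix~\ref{Weights}, and the model with independent words is in
Appendix~\ref{RCM}.

\section{The model}
\label{Model}

Fix $k>l\ge3$ and put $R=1-l/k$ and $M=(1-R)N$. Choose uniformly an
$M\times N$ binary matrix with distinct rows, $k$ ones per row and $l$
ones per column. In spin notation its kernel is a subgroup $\C$ of
$\{\pm1\}^N$, with identity $\one$ and $|\C|\ge2^{RN}$. The weight of a
word is its number of minus signs.

Appendix~\ref{Weights} gives a constant $\delta\in(0,1/2)$, depending only
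on $R$, such that the following holds with probability tending to one.
Distinct codewords differ in at least $\delta N$ places, and every
function $g\ge0$ of the weight satisfies
\begin{equation}
\sum_{\sigma\in\C\setminus\{\pm\one\}}g(\sigma)\le
e^{\eps N}2^{-M}\sum_{\sigma\in\{\pm1\}^N}g(\sigma),
\qquad \eps=(1-2\delta)^k .
\label{spectrum}
\end{equation}
We call such codes \emph{typical}. From now on we fix any sequence of
typical codes, and $o(1)$ refers to $N\to\infty$.

The fields $h_i$ are i.i.d. Their law is that of half the log-likelihood
ratio of a symmetric channel, and has a finite second moment:
\begin{equation}
p_h(-h)=e^{-2h}p_h(h),\qquad 0<v:=\E h^2<\infty .
\label{channel}
\end{equation}
Both families considered in Ref.~\cite{Montanari}, two-peak with flip
probability $0<p<1/2$ and Gaussian with positive mean, have this form
after a rescaling of $h$. Such a rescaling only changes the unit of
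temperature. Define
\[
Z(\beta)=\sum_{\sigma\in\C}e^{\beta h\cdot\sigma},\qquad
\mu(\sigma)=\frac{e^{\beta h\cdot\sigma}}{Z(\beta)},\qquad
\phi(\beta)=\frac1N\E\log Z(\beta).
\]
The free energy is $f=-\phi/\beta$ and the entropy is
$s=\phi-\beta\phi'\ge0$. Since $\phi$ is convex, $s$ is nonincreasing.
Since $f'=s/\beta^2$, $f$ is nondecreasing.

Two \emph{replicas} are two independent samples $\sigma,\tau$ from $\mu$.
We write $\langle\cdot\rangle$ for the average over them,
$q=\sigma\cdot\tau/N$ for their overlap, and
$Y(\beta)=\E\sum_\sigma\mu(\sigma)^2$ for the probability that they
coincide. The system is \emph{frozen} at $\beta$ if
\[
s(\beta)\to0,\qquad f(\infty)-f(\beta)\to0,\qquad \liminf Y(\beta)>0 .
\]
The last condition gives the overlap an atom at $1$, so that $q_{EA}=1$.

The predicted ferromagnetic and paramagnetic free energies are
\[
f_F=-\E h,\qquad f_P=-\phi_P/\beta,\qquad
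\phi_P(\beta)=R\log2+\E\log\cosh\beta h .
\]
The function $s_P=\phi_P-\beta\phi_P'$ decreases strictly from $R\log2$.
Let $\beta_c$ be its zero, with $\beta_c=\infty$ if there is none. Since
$s_P(1)/\log2$ is the rate minus the channel capacity, $\beta_c>1$ means
that the rate is above capacity.

\begin{theorem}
Let $k>l\ge3$ and assume Eq.~\eqref{channel}. Along any sequence of
typical codes the following statements hold.
\begin{enumerate}
\item[(i)] For all $\beta>0$, $f_F-f(\beta)\ge s(1)/\beta$. For
$\beta\ge1$, also $f_F-f(\beta)\le s(1)$.
\item[(ii)] For all $\beta>0$, with $b=\min(\beta,\beta_c)$,
\[
\min\Big\{f_F,\,f_P(b)-\frac{\eps}{b}\Big\}-o(1)\le f(\beta)\le
\min\big\{f_F,\,f_P(b)+\sqrt{8v\eps}\big\}+o(1).
\]
\item[(iii)] If $p_h$ has a density bounded by $\rho$, the system is
frozen at every $\beta>\rho/\delta$.
\item[(iv)] Let $1<\beta_c<\infty$. For $\beta>\beta_c$, with probability
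tending to one, two replicas either coincide or have overlap within
$K\eps^{1/4}$ of $q_0=\E\tanh^2\beta_ch$, where $K=K(R,p_h)$. If
$\beta_0>\beta_c$ and $k\ge k_0(R,p_h,\beta_0)$, the system is frozen at
every $\beta>\beta_0$.
\item[(v)] If $\liminf s(1)>0$, as is the case when $\beta_c>1$, then
$\limsup Y(\beta)<1$ for every $\beta>0$.
\end{enumerate}
\end{theorem}

As $k\to\infty$ at fixed $R$, part (ii) gives the free energy
$\min\{f_F,f_P(b)\}$, which is the phase diagram of Ref.~\cite{Montanari}.
Above capacity, the paramagnet freezes at $\beta_c$. Below capacity, the
ferromagnet takes over before $\beta_c$ is reached. The three phases meet
at $\beta=\beta_c=1$.

The other parts concern finite $k$. By (i), for each $\beta\ge1$ we have
$f(\beta)\to f_F$ exactly when $s(1)\to0$. This portion of the
ferromagnetic boundary is therefore independent of temperature. By (i) and
(v), the frozen phase above capacity is a glass: its free energy is below
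$f_F$, and its overlap has positive mass both at $1$ and in
$[-1,1-2\delta]$.

\section{A family of Nishimori lines}
\label{Gauge}

For $b\ge0$, let $\E_b$ denote the average in which the moduli $|h_i|$
keep their law, while the signs are conditionally independent with means
$\tanh b|h_i|$. Under $\E_0$ the signs are uniform, and
Eq.~\eqref{channel} says that $\E_1=\E$. Put
$\phi_b(\beta)=N^{-1}\E_b\log Z(\beta)$. We have
\begin{equation}
\E_bh=\E[h\tanh bh]=\phi_P'(b),\qquad\text{so}\qquad
\phi_P(b)-b\,\E_bh=s_P(b).
\label{mean}
\end{equation}

The density of $\E_b$ with respect to $\E_0$ is $\prod_i(1+\tanh bh_i)$.
Let $F(h)$ be invariant under the gauge transformations
$h_i\to\sigma_ih_i$ with $\sigma\in\C$, as $Z(\beta)$ is. These
transformations preserve $\E_0$. Averaging over them gives
\begin{equation}
\E_bF=\E_0[L_bF],\qquad
L_b=\frac1{|\C|}\sum_{\sigma\in\C}\prod_i(1+\sigma_i\tanh bh_i)
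=\frac{Z(b)}{|\C|\prod_i\cosh bh_i}.
\label{gauge}
\end{equation}
Since $\E_0L_b=1$ and $|\C|\ge2^{RN}$, the relative entropy
$D_b=\E_0[L_b\log L_b]$ satisfies
\begin{equation}
0\le D_b=\E_b\log L_b\le N\,[\phi_b(b)-\phi_P(b)].
\label{entropy}
\end{equation}

Now take $b=1$ and $F=Z'(1)/Z(1)$ in Eq.~\eqref{gauge}. The factor $Z(1)$
cancels, and each codeword contributes $N\E h/|\C|$. This is Nishimori's
identity $\phi'(1)=\E h$. The tangent to the convex function $\phi$ at $1$
therefore gives
\[
\phi(\beta)\ge s(1)+\beta\,\E h,
\]
with equality at $\beta=1$. As $f$ is nondecreasing, this proves (i).
Equations \eqref{mean} and \eqref{entropy} also give $s(1)\ge s_P(1)$,
which is positive when $\beta_c>1$.

\section{The free energy}
\label{Free}

\subsection{The annealed bound}

Separating the words $\pm\one$ from the others, write $Z(\beta)\le
2e^A+Xe^B$, where
\[
A=\beta\Big|\sum_ih_i\Big|,\qquad
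B=N(R\log2+\eps)+\sum_i\log\cosh\beta h_i ,
\]
and $Xe^B$ is the sum over $\C\setminus\{\pm\one\}$. For any $a\ge0$,
Eq.~\eqref{spectrum} with $g(\sigma)=\E_a\prod_i(1+\sigma_i\tanh\beta
h_i)$ gives $\E_aX\le1$. Now $\log Z\le\max(A,B)+\log(2+X)$, and the last
term has mean at most $\log3$. By the law of large numbers,
\begin{equation}
\phi_a(\beta)\le\max\{\beta\,\E_ah,\ \phi_P(\beta)+\eps\}+o(1).
\label{annealed}
\end{equation}
Apply this with $a=1$ at inverse temperature $b=\min(\beta,\beta_c)$.
Since $f(\beta)\ge f(b)$, we get the first inequality of (ii).

\subsection{Changing the bias}

We claim that, for every finite $b\in(0,\beta_c]$ and every $\beta$,
\begin{equation}
|\phi_b(\beta)-\phi_0(\beta)|\le\beta\sqrt{2v\eps}+o(1).
\label{bias}
\end{equation}
Indeed $s_P(b)\ge0$, so Eqs.~\eqref{mean}, \eqref{entropy} and
\eqref{annealed} give
\begin{equation}
D_b\le N(\eps+o(1)).
\label{small}
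\end{equation}

We use the bounded differences inequality \cite{BLM}. If a function $F$ of
independent variables changes by at most $c_i$ when the $i$-th one is
changed, then $\E e^{\lambda(F-\E F)}\le\exp(\lambda^2\sum_ic_i^2/8)$ for
all real $\lambda$. Flipping the sign of $h_i$ changes $F=\log Z(\beta)$
by at most $2\beta|h_i|$. Let $\bar F$ be the average of $F$ over uniform
signs at fixed moduli. Then
\[
G=\lambda(F-\bar F)-\tfrac12\lambda^2\beta^2\sum_ih_i^2
\]
satisfies $\E_0e^G\le1$. Jensen's inequality gives
$\E_0[L_b\log(e^G/L_b)]\le0$, that is, $\E_bG\le D_b$. The law of the
moduli does not depend on $b$, so this reads
\[
\lambda\,[\phi_b(\beta)-\phi_0(\beta)]\le D_b/N+\tfrac12\lambda^2\beta^2v .
\]
Optimizing over $\lambda$ of either sign proves Eq.~\eqref{bias}.

\subsection{The matching bound}

Let again $b=\min(\beta,\beta_c)$. The word $\one$ alone gives $f\le f_F$.
It remains to compare $f(\beta)$ with $f_P(b)$.

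Suppose first that $\beta_c\ge1$. We have
\[
\phi_b(\beta)\ge\beta\,\phi_P(b)/b .
\]
For $b=\beta$ this is Eq.~\eqref{entropy}. For $b=\beta_c$ the word $\one$
gives $\phi_b(\beta)\ge\beta\,\E_bh$, and $\E_bh=\phi_P(b)/b$ by
Eq.~\eqref{mean}. Equation \eqref{bias} applies to both biases $1$ and
$b$, so $f(\beta)\le f_P(b)+\sqrt{8v\eps}+o(1)$.

Suppose next that $\beta_c<1$. If $\beta\ge\beta_c$, then
$f_P(b)=-\E_{\beta_c}h\ge f_F$ and there is nothing to prove. Otherwise
$b=\beta<1$. Let $S$ be the Markov operator that flips the sign of each
nonzero $h_i$ independently with probability $(1-r_i)/2$, where
$r_i=(\tanh\beta h_i/\tanh h_i)^{1/2}$. It is self-adjoint under $\E_0$,
and $S^2L_1=L_\beta$ by Eq.~\eqref{gauge}. Two applications of Jensen's
inequality give
\[
\E\log L_\beta=\E_0[L_1\log S(SL_1)]\ge\E_0[(SL_1)\log(SL_1)]\ge0 .
\]
Hence $\phi(\beta)\ge\phi_P(\beta)$, which completes the proof of (ii).

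\section{The frozen phase}
\label{Frozen}

We first show that \emph{if $\liminf Y(\beta_0)>0$, the system is frozen
at every $\beta>\beta_0$.} By the Efron--Stein inequality \cite{BLM}, a
function that is $c$-Lipschitz in each field has variance at most $c^2vN$.
This applies to $\log Z$, and to
\[
V=\log Z(\beta_0)-\beta_0\max_{\sigma\in\C}h\cdot\sigma\ge0 .
\]
At $\beta_0$ we have $\sum_\sigma\mu(\sigma)^2\le\max_\sigma\mu(\sigma)
=e^{-V}$. Chebyshev's inequality therefore gives
\[
Y(\beta_0)\le e^{-\E V/2}+O(N)/(\E V)^2 .
\]
Thus $f(\infty)-f(\beta_0)=\E V/(N\beta_0)=O(N^{-1/2})$. By monotonicity,
this quantity bounds both $f(\infty)-f(\beta)$ and
$s(\beta)(1/\beta_0-1/\beta)$. Finally, $Y=\E[Z(2\beta)/Z(\beta)^2]$ is
nondecreasing because $\log Z$ is convex. This proves the claim.

All our estimates of $Y$ start from one identity. Splitting $Z$ according
to the value of $\sigma_i$ gives
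\begin{equation}
m_i:=\langle\sigma_i\rangle=\tanh(\beta h_i+u_i),
\label{cavity}
\end{equation}
where the cavity field $u_i\in[-\infty,\infty]$ is independent of $h_i$.

\subsection{Fields with a bounded density}

Integrating Eq.~\eqref{cavity} over $h_i$ gives
$\E(1-m_i^2)\le\rho\int\cosh^{-2}(\beta x)\,dx=2\rho/\beta$. Distinct
codewords have $q\le1-2\delta$, so
\[
2\delta(1-Y)\le\E\langle1-q\rangle=\frac1N\sum_i\E(1-m_i^2)
\le\frac{2\rho}{\beta}.
\]
Hence $Y(\beta)\ge1-\rho/(\delta\beta)$, which proves (iii).

\subsection{General fields at large connectivity}

Let $1<b=\beta_c<\beta$. Put $t_i=\tanh bh_i$ and
\[
\nu(\sigma)=\prod_i\frac{1+\sigma_it_i}{2},\qquad
Q=\frac1N\sum_i(\sigma_i-t_i)(\tau_i-t_i),\qquad
\eta=(2+b\sqrt{8v})\sqrt\eps .
\]
We compare two distinct replicas with two samples from $\nu$. By
Eq.~\eqref{small}, part (ii) and the variance bound, the gauge-invariant
event
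\[
\mathcal G=\Big\{L_1\le e^{\eta N},\quad
Z(\beta)^{b/\beta}\ge e^{-\eta N}2^{RN}\prod_i\cosh bh_i\Big\}
\]
has probability tending to one. On $\mathcal G$, every codeword satisfies
\begin{equation}
\mu(\sigma)\le\mu(\sigma)^{b/\beta}\le e^{\eta N}2^M\nu(\sigma).
\label{domination}
\end{equation}

Let $\mathcal B$ be the event that $Q>8\sqrt\eta$ or $|q-q_0|>8\sqrt\eta$.
Changing the signs of $h_i,\sigma_i,\tau_i$ together preserves
$\nu(\sigma)$, $\nu(\tau)$, $Q$ and $q$. Hence
\[
g(\sigma\tau)=\E_0[\nu(\sigma)\nu(\tau)1_{\mathcal B}]
\]
depends only on the weight of the product $\sigma\tau$. Its sum over all
pairs of words is $2^N\sum_\omega g(\omega)$. This sum is the probability
of $\mathcal B$ in a model where the triples $(h_i,\sigma_i,\tau_i)$ are
i.i.d. There $Q$ and $q$ are averages of i.i.d.\ variables in $[-1,4]$,
with means $0$ and $q_0$. The bounded differences inequality bounds each
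one-sided deviation of size $x$ by $e^{-2Nx^2/25}$, so the sum is at most
$3e^{-5\eta N}$.

Equation \eqref{spectrum} gives $|\C|\le3e^{\eps N}2^{RN}$. We now use
Eqs.~\eqref{gauge}, \eqref{domination} and \eqref{spectrum} in turn,
together with $2\eps\le\eta$:
\begin{align*}
\E\big[1_{\mathcal G}\langle1_{\mathcal B}1_{\sigma\ne\pm\tau}\rangle\big]
&\le e^{3\eta N}\,2^{2M}\,|\C|\sum_{\omega\in\C\setminus\{\pm\one\}}g(\omega)\\
&\le3e^{4\eta N}\,2^N\sum_{\omega\in\{\pm1\}^N}g(\omega)\le9e^{-\eta N}.
\end{align*}
The case $\tau=-\sigma$ requires $-\one\in\C$. Then
$Z=\sum_{\sigma\in\C}\cosh(\beta h\cdot\sigma)\ge|\C|$, so this case has
probability $|\C|/Z^2\le1/|\C|$. Thus, with probability tending to one,
either $\sigma=\tau$ or $\mathcal B$ fails. This is the first claim of
(iv).

Since $Q\le4$, it follows that $\E\langle Q\rangle\le4Y+8\sqrt\eta+o(1)$.
On the other hand, Eq.~\eqref{cavity} gives
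\[
\E\langle Q\rangle=\frac1N\sum_i\E(m_i-t_i)^2\ge\kappa(\beta):=
\min_{u\in[-\infty,\infty]}\E\big[(\tanh(\beta h+u)-\tanh bh)^2\big].
\]
The minimum is attained, by continuity. It is positive because
$(\beta-b)h$ is finite and not almost surely constant. It depends only on
$R$, $p_h$ and $\beta$, whereas $\eta\to0$ as $k\to\infty$. So
$\liminf Y(\beta_0)>0$ as soon as $8\sqrt\eta<\kappa(\beta_0)$, and (iv)
follows.

\subsection{More than one state}

Suppose that $Y(\beta)\to1$ along a subsequence, and let $i$ be a
uniformly random site. Then $\E(1-m_i^2)\le2(1-Y)\to0$. Subadditivity of
entropy gives $s(\beta)\to0$. By Eq.~\eqref{cavity}, $|u_i|\to\infty$ in
probability. Since $u_i$ is independent of $h_i$,
\[
\phi'(\beta)=\E[h_im_i]=\E h\;\E\,\mathrm{sign}(u_i)+o(1)\le\E h+o(1).
\]
Thus $f(\beta)=-\phi'(\beta)-s(\beta)/\beta\ge f_F-o(1)$, and (i) forces
$s(1)\to0$ along the subsequence. This proves (v), and with it the
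theorem.

\section{Discussion}
\label{Discussion}

The proof uses only the group structure of the code, its size, its
distance and Eq.~\eqref{spectrum}. It therefore applies to any linear code
with these properties. The replica solution leaves one trace: the exponent
$\beta_c/\beta$ in Eq.~\eqref{domination} is the large-connectivity value
of the breaking parameter $m$ of Ref.~\cite{Montanari}.

The following claims of that paper are not proved here.
\begin{itemize}
\item At fixed $(k,l)$, the free energy outside the ferromagnetic phase
should be the replica symmetric one, frozen where its entropy vanishes. We
determine the free energy only up to the error in (ii). Accordingly, we
locate the freezing line and the triple point only in the limit
$k\to\infty$.
\item We do not establish freezing for discrete fields at small
connectivity, for instance for the $(6,3)$ code on the binary symmetric
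channel.
\item For Gallager codes we need the channel condition \eqref{channel}, up
to scale. All the phase diagrams drawn in Ref.~\cite{Montanari} satisfy
it. Other field laws are covered only for independent codewords, in
Appendix~\ref{RCM}.
\end{itemize}

\appendix

\section{The weights of a typical code}
\label{Weights}

Match the $Nl$ variable sockets uniformly to the $Mk$ check sockets. The
probability of having no double edge tends to $e^{-(k-1)(l-1)/2}>0$
\cite{McKay}, and the expected number of repeated rows tends to zero.
Conditioning on the absence of both gives our ensemble. It therefore
suffices to treat the matching.

A word of weight $w=xN$, with $0<w<N$, marks a uniform set of $wl$ check
sockets. It is a codeword if each check receives an even number of marks.
The probability $P_w$ of this event obeys
\begin{equation}
P_w\le(Nl+1)\Big(\frac{1+(1-2x)^k}{2}\Big)^M,\qquad
P_w\le\Big(\frac{ekx}{2}\Big)^{wl/2}\quad\text{if }kx\le2 .
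\label{twobounds}
\end{equation}
For the first bound, mark the sockets independently with probability $x$
and condition on getting $wl$ marks. This is the most likely total, so it
has probability at least $1/(Nl+1)$. For the second, $j=wl/2$ must be an
integer and all marks must lie in some set of $j$ checks. This has
probability at most $\binom Mj(j/M)^{2j}\le(ej/M)^j$.

Let $A_w$ be the number of codewords of weight $w$. By the second bound,
its mean is at most
\[
\Big[\frac{e^2l}{2(1-R)}\Big(\frac{ekx}{2}\Big)^{l/2-1}\Big]^w .
\]
Choose $c=c(R)\in(0,1)$ so small that the bracket is at most $1/2$
whenever $kx\le c$ and $l\ge3$. At fixed $w$ the bracket tends to zero. By
dominated convergence, the expected number of codewords with $0<x\le c/k$
tends to zero.

For $c/k\le x\le1/2$, the first bound gives
$P_w\le(Nl+1)[(1+e^{-2c})/2]^M$. Its exponential rate of decay depends
only on $R$. For small $\delta=\delta(R)$, this rate exceeds the growth
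rate of $\sum_{w\le\delta N}\binom Nw$. So with probability tending to one
no codeword has $0<x\le\delta$, which is the distance bound. If $k$ is
even, then $-\one\in\C$, and no codeword has $1-\delta\le x<1$ either.

For every remaining weight we have $(1-2x)^k\le\eps$, so $A_w$ has mean at
most $(Nl+1)e^{\eps M}2^{-M}\binom Nw$. By Markov's inequality,
$A_w\le e^{\eps N}2^{-M}\binom Nw$ for all these $w$, except with
probability at most $N(Nl+1)e^{-\eps RN}$. This proves
Eq.~\eqref{spectrum}.

\section{Independent codewords in an arbitrary field}
\label{RCM}

Reference \cite{Montanari} also solves the model made of $\one$ and
$2^{RN}$ independent uniform words, without the symmetry in
Eq.~\eqref{channel}. We record the standard counting argument
\cite{Derrida,MM} in a form that needs no discretization of the fields.
Assume only $0<\E h^2<\infty$. Let $Z_*$ be the contribution of the random
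words, and let $b=\min(\beta,\beta_c)$. All estimates below hold with
probability tending to one.

We have $Z_*(\beta)^{b/\beta}\le Z_*(b)$, and given the fields $Z_*(b)$
has mean $2^{RN}\prod_i\cosh bh_i$. Markov's inequality gives
$N^{-1}\log Z_*(\beta)\le\beta\phi_P(b)/b+o(1)$.

For $0<a<b$, let $T$ be the set of words with
$|h\cdot\sigma/N-\phi_P'(a)|\le N^{-1/3}$. By Chebyshev's inequality, the
product measure with means $\tanh ah_i$ gives $T$ mass at least $1/2$. It
gives each word of $T$ mass $2^{-M}e^{-Ns_P(a)+o(N)}$. The number of
random words in $T$ is therefore binomial with mean
$e^{Ns_P(a)+o(N)}\to\infty$. Hence
\[
N^{-1}\log Z_*(\beta)\ge s_P(a)+\beta\phi_P'(a)-o(1).
\]
As $a\uparrow b$, the constant on the right tends to $\beta\phi_P(b)/b$.
Adding the word $\one$, we conclude that $-(\beta N)^{-1}\log Z(\beta)$
converges in probability to $\min\{f_F,f_P(b)\}$.

\end{document}
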